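# The Memory Cost of Certifying the Spectral Gap of a Markov Chain from One Sample Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long one sample path of a lazy reversible Markov chain on $N$ states must be before an algorithm with $M$ bits of memory can return a finite upper confidence bound on the relaxation time. Let $H$ and $\Sigma$ be the maximum and the sum of the hitting times of the states, and let $\kappa$ be the expected number of distinct states seen in one mixing time. For every chain, the required length lies between $H+\Sigma/(\kappa M)$ and $H+\Sigma/M$, up to powers of $\ln N$. The lower bound holds even for algorithms designed for that chain. For every chain with polylogarithmic mixing time the answer is therefore $\max_x 1/\pi(x)+M^{-1}\sum_x 1/\pi(x)$, up to such factors. On each of these chains, polylogarithmic memory forces a path of nearly $N^2$ steps, although nearly $N$ calls to a simulator suffice. In particular, the waiting cost in the single-path version of the UCPI algorithm of Combes and Touati cannot be removed.

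## 1 Introduction and related work

### 1.1 Introduction and contribution

We study upper confidence bounds on the relaxation time $t_r=1/(1-\lambda_\star)$ of a lazy, reversible and irreducible Markov chain on $N$ states, computed from one sample path with $M$ bits of memory. Combes and Touati [1] showed that polylogarithmic memory is enough for this task. Their algorithm, UCPI, counts the returns of short paths started at uniformly random states. When only one long path is available, they obtain each start by drawing a state and waiting for the path to reach it.

For a fixed chain, this waiting becomes negligible as the path length tends to infinity. At moderate lengths it is the main cost: on an expander, about $N$ observations are discarded for each of about $N$ starts. One might expect a better algorithm to make use of them. We show that with little memory this is impossible, up to logarithmic factors, on every rapidly mixing chain.

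Let $h(x)$ be the expected time to hit $x$ from the worst starting state, and let $H=\max_x h(x)$ and $\Sigma=\sum_x h(x)$. Let $\kappa$ be the largest expected number of distinct states visited in one mixing time. Let $n^\star(P,M)$ be the shortest path length at which a valid $M$-bit confidence bound can be finite on the chain $P$.

**Our contribution.** (a) For every chain $P$ and every $M\ge C\ln N$, we prove that

$$
c\Big(H+\frac{\Sigma}{\kappa M(\ln N)^7}\Big)\le n^\star(P,M)\le C\Big(H\ln N+\frac{\Sigma(\ln N)^2}{M}\Big).
$$

(b) We remove the factor $\kappa$ for locally transient chains, such as tori of dimension at least three, and show that it cannot be removed in general. (c) We give one algorithm which, at the upper length above up to logarithmic factors, returns a bound within a factor $O(\ln N)$ of $t_r$. (d) We extend the trade-off to several passes over the path, and the lower bound to confidence intervals for stationary probabilities.

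### 1.2 Objectives

**Informative bounds.** A confidence bound has to be correct whatever the chain, and it can always achieve this by returning $+\infty$. The experiments in [1] show a threshold in the sample size below which the algorithms tested do exactly that. This threshold is the quantity we study.

**Problem-specific bounds.** The authors of [1] ask for the optimal trade-off between computation and statistical accuracy, and suggest studying optimality for each problem separately. A minimax lower bound would leave open that the chains met in practice are easy. We therefore fix an arbitrary chain and allow the algorithm to be tuned to it.

### 1.3 Related work

**Unlimited memory.** Hsu, Kontorovich and Szepesvári [2] gave fully empirical confidence intervals for the spectral gap. They also proved minimax lower bounds of order $1/\pi_{\min}$ and $t_rN\ln N$. Levin and Peres [3] showed that $\tilde O(t_r/\pi_{\min})$ steps suffice for estimation. Later work treats non-reversible chains [4] and the average mixing time [5]. These lower bounds do not involve memory.

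**Low-memory methods.** Estimating the gap through traces of powers of $P$ is the idea of [1] and of Qin, Hobert and Khare [6], and Section 3.3 builds on it. For graph clustering with random walk queries, Shen, Zhu, Peng and Huang [7] show that memory times the number of queries must be $\Omega(N)$. We know of no published memory-dependent lower bound for confidence bounds computed from one path.

**Memory lower bounds for independent samples.** Our proof hides one of many possible defects from the algorithm, as in Shamir's hide-and-seek problem [8] and in [9, 10, 11, 12]. We borrow three ideas from this area:

- working with bounded likelihood ratios [9, 11];
- using sub-Gaussianity of the vector of likelihood ratios to limit what a short message reveals [13];
- using the product structure of transcripts [9, 14].

For independent uniform samples, a bound of about $N^2/M$ for noticing a missing symbol is within reach of those methods. The new steps here are the construction, inside an arbitrary chain, of defects with bounded likelihood ratios, and the proof that these ratios are jointly sub-Gaussian without any independence.

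Section 2 gives the model and Section 3 the algorithms. Section 4 states the lower bounds, Section 5 extends them and Section 6 concludes. The longer proofs are in the appendix.

## 2 Model

### 2.1 Definitions

The state space $\Omega$ has $N\ge3$ elements, and $\ell=\ln N$. The letters $c$ and $C$ denote positive universal constants whose values may change from line to line.

Let $\mathcal R$ be the set of irreducible reversible transition matrices on $\Omega$ with $P(x,x)\ge1/2$ for all $x$. A matrix $P\in\mathcal R$ has nonnegative eigenvalues. We write $\lambda_\star$ for the second largest, $\pi$ for the stationary law, and $t_m$ for the total variation mixing time at level $1/4$. With $\tau_x=\min\{s\ge0:X_s=x\}$, define

$$
h(x)=\max_y\mathbb E_y\tau_x,\qquad \kappa(t)=\max_y\sum_{x}\mathbb P_y(\tau_x\le t),\qquad \kappa=\kappa(t_m).
$$

Thus $\kappa(t)$ is the largest expected number of distinct states among $X_0,\dots,X_t$. We have $1\le\kappa(t)\le t+1$, and $\kappa(jt)\le j\kappa(t)$ for integers $j\ge1$.

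### 2.2 Computational model

We use the Unique Sample Path model of [1]. An *$M$-bit algorithm* with horizon $n$ reads $X_0,\dots,X_n$ in order. Starting from a fixed memory content, it updates

$$
Y_s=F_s(Y_{s-1},X_s,\omega)\in\{0,1\}^M,
$$

and it returns $\hat t=G(Y_n,\omega)\in[1,\infty]$. The maps $F_s$ and $G$ are arbitrary, and $\omega$ is a random seed independent of the path. Computation, the clock and the seed are all free.

- The algorithm is *valid* if $\hat t\ge t_r$ with probability at least $3/4$, for every chain in $\mathcal R$ and every starting state.
- It is *informative on $P$* if $\hat t<\infty$ with probability at least $3/4$ under $P$, from every starting state.

The threshold $n^\star(P,M)$ is the least horizon of a valid $M$-bit algorithm that is informative on $P$. The algorithm may depend on $P$.

### 2.3 What validity requires

The lower bounds use validity only through the following statement.

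**Proposition 1.** *For a valid algorithm with horizon $n$, every $Q\in\mathcal R$ and all $x,\theta\in\Omega$,*

$$
\mathbb P^Q_x(\hat t<\infty,\ \tau_\theta>n)\le1/4 .
$$

*If the algorithm is also informative on $P$, then $\mathbb P_x(\tau_\theta\le n)\ge1/2$ for all $x,\theta$, and $n\ge H/2$.*

*Proof.* For all $y\ne\theta$, multiply $Q(y,\theta)$ and $Q(\theta,y)$ by $\varepsilon\in(0,1)$, and move the removed mass to the diagonal. The resulting matrix $Q^\varepsilon$ lies in $\mathcal R$. Its limit as $\varepsilon\to0$ has $1$ as a multiple eigenvalue, so $t_r(Q^\varepsilon)\to\infty$.

A path avoiding $\theta$ is at least as likely under $Q^\varepsilon$ as under $Q$. Validity therefore gives $\mathbb P^Q_x(\hat t<t_r(Q^\varepsilon),\tau_\theta>n)\le1/4$, and we let $\varepsilon\to0$. The second claim follows by taking $Q=P$, and the third from Fact 1(ii) in the appendix. ∎

## 3 Algorithms

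### 3.1 Waiting for several states at once

The memory is divided into $b$ slots. A *sweep with lag $k\ge0$* goes through the states in a fixed order. Whenever a slot is free, it receives the next state $x$. The slot waits for the first time $\rho$ from then on with $X_\rho=x$, and it is released at time $\rho+2k$. The sweep ends when all states have been treated.

All slots are busy until the last state is assigned. So if state $x$ occupies its slot for $d_x$ steps, the sweep lasts at most

$$
\frac1b\sum_x d_x+\max_x d_x \tag{1}
$$

steps. This is Graham's bound for list scheduling [15].

### 3.2 A finite bound from covering

Say that the path *covers twice* if, for some $s$, both $X_0,\dots,X_s$ and $X_s,\dots,X_n$ contain every state.

**Proposition 2.** *(i) An algorithm whose only finite output is $4n$, and which gives this output only when the path covers twice, is valid.*

*(ii) For $M\ge C\ell$, we have $n^\star(P,M)\le C(H\ell+\Sigma\ell^2/M)$ for all $P\in\mathcal R$.*

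*Proof.* (i) Suppose that $t_r>4n$, and fix a state $y$. By Fact 1(iii), $h(y)>4n$. By Fact 1(ii), some $x$ satisfies $\mathbb P_x(\tau_y\le n)<1/4$. A path that covers twice reaches $y$ within $n$ steps of its first visit to $x$, so it has probability less than $1/4$.

(ii) Run two consecutive sweeps with lag $0$ and $b=\lfloor cM/\ell\rfloor$ slots, and return $4n$ if both end by time $n$. By Fact 1(ii) and a union bound, with probability at least $3/4$ every wait for a state $x$ lasts at most $C\ell h(x)$ steps. Now apply (1). ∎

### 3.3 Algorithm statement

The bound $4n$ may be far above $t_r$. To obtain a useful value, we let the slots estimate a trace.

> **Algorithm 1.** *Input:* horizon $n\ge N$ and memory size $M\ge C\ln n$.
>
> Set $b=\lfloor cM/\ln n\rfloor$ and $I=3072(1+\lfloor\log_2n\rfloor)$. For $k=1,2,4,\dots$ with $k\le n$:
>
> 1. Run $I$ consecutive sweeps with lag $k$. A slot holding $x$ scores $1/k$ for each time $s\in(\rho+k,\rho+2k]$ with $X_s=x$.
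> 2. Let $\hat\mu_k$ be the total score divided by $I$. If $\hat\mu_k\le3/2$, return $\hat t=8k$.
>
> If the path ends before a value is returned, return $\hat t=\infty$.

**Proposition 3.** *Algorithm 1 is valid and uses at most $M$ bits, counters included. For every $P\in\mathcal R$ with $n\ge C(H+\Sigma/M)(\ln n)^4$, it returns $\hat t\le16\,t_r\ln(4N)$ with probability at least $3/4$.*

## 4 Analysis of the threshold

### 4.1 A generic lower bound

Let $1\le t\le T$ be integers, and put $\alpha=1/(48\ell^2)$. We call a state $\theta$ *$(t,T)$-transient* if

$$
\max_x\ \frac1t\sum_{s=0}^{T-1}\mathbb P_x\big(\theta\in\{X_s,\dots,X_{s+t}\}\big)\le\alpha. \tag{2}
$$

Informally, the chain leaves the neighbourhood of $\theta$ in a time much shorter than $t$ and is unlikely to come back before time $T$.

**Theorem 1.** *Let $P\in\mathcal R$, let $\Theta$ be a nonempty set of $(t,T)$-transient states, and let $M\ge\ell$. Then*

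$$
n^\star(P,M)\ \ge\ c\,\frac{T\,|\Theta|}{M\,\kappa(t)\,\ell^2}.
$$

The proof is in Appendix B. For each $\theta\in\Theta$ we build a chain $P_\theta\in\mathcal R$ that is steered away from $\theta$. Simply deleting $\theta$ could leave visible traces at its neighbours, such as new transitions or long holding times. We instead tilt $P$ by a potential that measures how soon $\theta$ would be hit.

Over $T$ steps the resulting likelihood ratios, suitably stopped, are bounded and jointly sub-Gaussian. Hence $M$ bits can carry substantial evidence about only $O(M\kappa(t)\ell^2)$ of them. By Proposition 1, however, an informative algorithm has to rule out every $P_\theta$.

All chains used in the proof have the same possible transitions as $P$. The theorem therefore still holds when the transition graph is known in advance.

### 4.2 Scaling of the threshold

**Theorem 2.** *For every $P\in\mathcal R$ and $M\ge C\ell$,*

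$$
c\Big(H+\frac{\Sigma}{\kappa M\ell^7}\Big)\le n^\star(P,M)\le C\Big(H\ell+\frac{\Sigma\ell^2}{M}\Big).
$$

Since $\kappa\le2t_m$, Fact 1(iv) turns this into

$$
c\Big(\frac1{\pi_{\min}}+\frac{1}{t_mM\ell^7}\sum_x\frac1{\pi(x)}\Big)\le n^\star(P,M)\le Ct_m\ell^2\Big(\frac1{\pi_{\min}}+\frac1M\sum_x\frac1{\pi(x)}\Big).
$$

When $t_m$ is polylogarithmic in $N$, the two sides agree up to powers of $\ell$ for every memory size. For bounded-degree expanders and for the hypercube, the threshold is $\tilde\Theta(N+N^2/M)$.

### 4.3 Consequences for UCPI

Up to logarithmic factors, UCPI becomes informative with $N$ paths of length $t_r$. With a simulator, this costs $\tilde O(Nt_r)$ calls. On a single path, the reduction in [1] adds a mean wait of at most $\Sigma/N$ for each start. Since $t_r\le h(x)$ for all $x$, the total is $\tilde O(\Sigma)$.

By Theorem 2, on any chain with polylogarithmic $\kappa$, no algorithm with polylogarithmic memory improves on this by more than logarithmic factors. Moreover $\sum_x1/\pi(x)\ge N^2$. So on every rapidly mixing chain, one path is more expensive than a simulator by a factor of at least $N/\ell^{O(1)}$ at this memory size.

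### 4.4 Slowly mixing chains

Condition (2) does not require the chain to mix, so Theorem 1 can be sharp when Theorem 2 is not.

**Proposition 4.** *Let $M\ge C\ell$.*

*(i) If $P\in\mathcal R$ satisfies $P^s(x,y)\le A\big((s+1)^{-3/2}+1/N\big)$ for all $s,x,y$, then $n^\star(P,M)\ge c_AN^2/(M\ell^8)$, where $c_A>0$ depends only on $A$.*

*(ii) If $P$ is the lazy simple random walk on a connected graph with $E$ edges, then $n^\star(P,M)\le48EN$.*

The lazy walk on a torus of fixed dimension at least three satisfies the hypothesis of (i) and has $h(x)\asymp N$. Its threshold is thus $\tilde\Theta(N+N^2/M)$.

On the cycle, $\Sigma\asymp N^3$ and $\kappa\le N$, while (ii) gives $n^\star=O(N^2)$ with $O(\ell)$ bits. Hence $\kappa$ cannot be replaced by $\kappa^{1-\varepsilon}$ in Theorem 2. We also see that, with logarithmic memory, an expander has essentially the same threshold as a cycle.

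## 5 Extensions

### 5.1 Several passes

Suppose that the algorithm may read the path $p$ times, keeping its memory between passes. Let $n^\star_p(P,M)$ be the corresponding threshold.

**Proposition 5.** *Theorem 1 and the lower bound of Theorem 2 hold for $n_p^\star$ with $M$ replaced by $pM$. For $M\ge C\ell$, we also have $n_p^\star(P,M)\le C\ell^2\big(H+\Sigma/(pM)\big)$.*

*Proof.* In Step 5 of Appendix B, let the transcript record the memory at the end of every epoch in every pass. It then takes at most $(2^{pM}N)^J$ values. The event that it takes a given value is still a product of conditions on the separate epochs, so the argument is unchanged.

For the upper bound, divide $\Omega$ greedily into $p$ groups, on each of which $h$ sums to at most $\Sigma/p+H$. In pass $i$, sweep group $i$ with lag $0$ once in each half of the path. Conclude as in Proposition 2. ∎

### 5.2 Error bars for Markov chain Monte Carlo

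Fix a nonempty proper subset $\Omega'$ of $\Omega$. Consider algorithms that return a closed interval containing $\pi(\Omega')$ with probability at least $3/4$, for every chain in $\mathcal R$ and every start. Call an output informative if it lies inside $(0,1)$.

Replace the row $Q(\theta,\cdot)$ by $(1-\varepsilon)\delta_\theta+\varepsilon Q(\theta,\cdot)$. The chain stays in $\mathcal R$, paths avoiding $\theta$ keep their probabilities, and the stationary mass of $\Omega'$ tends to $0$ or $1$ as $\varepsilon\to0$. So Proposition 1 holds with "the interval lies inside $(0,1)$" in place of "$\hat t<\infty$". All our lower bounds therefore apply to such intervals.

## 6 Conclusion

For every rapidly mixing chain and every memory size $M\ge C\ln N$, we have determined up to logarithmic factors the path length at which a confidence bound on the spectral gap can become informative. With little memory this length is the sum of the hitting times, and with ample memory it is their maximum.

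The factor $\kappa$ leaves a gap for some slowly mixing chains. For the two-dimensional torus with logarithmic memory, we only obtain $cN\ln N\le n^\star\le CN^2$. Our alternative chains also change the stationary law, so the case where $\pi$ is known in advance remains open.

## A Preliminary technical lemmas

The facts in this section are standard.

**Fact 1.** *Let $P\in\mathcal R$ and $x\in\Omega$.*

*(i) $\|P^s(x,\cdot)-\pi\|_{TV}\le2^{-\lfloor s/t_m\rfloor}$ for all $s$, and $P^{2t_m}(x,y)\ge\pi(y)/4$ for all $y$.*

*(ii) If $\mathbb P_y(\tau_x\le s)\ge q$ for all $y$, then $h(x)\le s/q$. Also, $\mathbb P_y(\tau_x>j\lceil2h(x)\rceil)\le2^{-j}$ for all $y$ and integers $j\ge 0$.*

*(iii) $1\le t_r\le h(x)$.*

*(iv) $1/(2\pi(x))\le h(x)\le8t_m/\pi(x)$.*

*Proof.* For (i), see [16, Section 4.5 and Lemma 19.3]. Part (ii) follows from the Markov property and Markov's inequality.

For (iii), let $\lambda$ be the top eigenvalue of $P$ restricted to $\Omega\setminus\{x\}$. By interlacing, $\lambda_\star\le\lambda$. If the chain starts from a normalized nonnegative left eigenvector for $\lambda$, then $\tau_x$ is geometric with mean $1/(1-\lambda)\ge t_r$.

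For (iv), the mean return time $1/\pi(x)$ is at most $1+h(x)\le2h(x)$. The upper bound follows from (i) and (ii). ∎

By laziness, $K=2P-\mathrm{Id}$ is a transition matrix. We generate the chain with fair coins $\xi_s\in\{0,1\}$. If $\xi_s=1$ we draw $X_s$ from $K(X_{s-1},\cdot)$, and otherwise $X_s=X_{s-1}$. Let $(\mathcal F_s)$ be the filtration generated by the coins and the states. The next fact is a version of Khas'minskii's lemma.

**Fact 2.** *Let $U_s=\sum_{r=1}^s\varphi(X_{r-1},\xi_r,X_r)$, where $0\le\varphi\le a$ and $\mathbb E_xU_T\le a$ for all $x$. Then $\mathbb P_x(U_T>12a\ell)\le N^{-2}$.*

*Proof.* From any start, $U$ exceeds $3a$ by time $T$ with probability at most $1/3$. When it first does so, it is at most $4a$. The strong Markov property then gives $\mathbb P_x(U_T>4aj)\le3^{-j}$. Take $j=\lceil2\ell\rceil\le3\ell$. ∎

**Fact 3** (cf. [17]). *Let $Z_1,\dots,Z_T$ be bounded martingale differences with $\sum_s\big(Z_s^2+\mathbb E[Z_s^2\mid\mathcal F_{s-1}]\big)\le V$ almost surely. Then $\mathbb E\exp(\sum_sZ_s)\le e^V$.*

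*Proof.* For $z\ge-1/2$ we have $e^{z-z^2}\le1+z$. For $z<-1/2$ we have $e^{z-z^2}<3/4$. In both cases $e^{z-z^2}\le1+z+z^2$. Hence $\exp\sum_{r\le s}\big(Z_r-Z_r^2-\mathbb E[Z_r^2\mid\mathcal F_{r-1}]\big)$ is a supermartingale. ∎

**Fact 4** (level-one inequality). *Suppose that a random vector $Z$ satisfies $\mathbb Ee^{\langle a,Z\rangle}\le e^{V\|a\|^2}$ for all vectors $a$. Then $\|\mathbb E[Z\mid\mathcal E]\|^2\le4V\ln(1/\mathbb P(\mathcal E))$ for every event $\mathcal E$ of positive probability.*

*Proof.* Put $z=\mathbb E[Z\mid\mathcal E]$. Jensen's inequality gives $\mathbb P(\mathcal E)e^{\langle a,z\rangle}\le e^{V\|a\|^2}$. Take $a=z/(2V)$. ∎

**Fact 5.** *If $r_1,\dots,r_J\ge-1$, then $\prod_j(1+r_j)\ge1-|\sum_jr_j|-4\sum_jr_j^2$.*

*Proof.* If some $r_j<-1/2$, the right side is negative. Otherwise the product is at least $\exp(\sum r_j-\sum r_j^2)\ge1+\sum r_j-\sum r_j^2$. ∎

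## B Proof of Theorem 1

Steps 1 to 3 concern one state $\theta\in\Theta$, which we omit from the notation where possible.

**Step 1: the tilted chain.** Define

$$
u(x)=\mathbb P_x(\tau_\theta\le t),\qquad f(x)=\mathbb E_x(1-\tau_\theta/t)_+,\qquad g=e^{-2\ell f},\qquad v=\frac{4\ell u}{t}.
$$

Then $0\le f\le u$ and $g(\theta)=N^{-2}$. For $x\ne\theta$, the Markov property gives

$$
Pf(x)=\mathbb E_x\big(1-(\tau_\theta-1)/t\big)_+=f(x)+u(x)/t .
$$

At $\theta$ we have $Pf\le1=f$. Hence $Kf\le f+2u/t$ everywhere, and Jensen's inequality gives

$$
Kg\ge e^{-2\ell Kf}\ge g\,e^{-v}. \tag{3}
$$

Set

$$
K_\theta(x,y)=\frac{K(x,y)g(y)}{Kg(x)},\qquad P_\theta=\frac{\mathrm{Id}+K_\theta}{2}.
$$

This chain is lazy and irreducible, and it is reversible with respect to the weights $\pi(x)g(x)Kg(x)$. So $P_\theta\in\mathcal R$.

The likelihood ratio of $P_\theta$ to $P$ on $\mathcal F_s$, coins included, is the martingale

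$$
L_s=\prod_{r\le s:\ \xi_r=1}\frac{g(X_r)}{Kg(X_{r-1})}=\frac{g(X_s)}{g(X_0)}\prod_{r\le s:\ \xi_r=1}\frac{g(X_{r-1})}{Kg(X_{r-1})}.
$$

Put $A_s=\sum_{r=1}^sv(X_{r-1})$ and $D_s=\xi_s\big(g(X_s)-Kg(X_{s-1})\big)$. Since $L_s-L_{s-1}=L_{s-1}D_s/Kg(X_{s-1})$, inequality (3) gives

$$
L_s\le\frac{e^{A_s}}{g(X_0)}\,g(X_s),\qquad |L_s-L_{s-1}|\le\frac{e^{A_s}}{g(X_0)}\,|D_s|. \tag{4}
$$

By (2), for every $x$,

$$
v(x)\le\mathbb E_xA_T\le4\ell\alpha=\frac1{12\ell}. \tag{5}
$$

Fact 2 now yields $\mathbb P_x(A_T>1)\le N^{-2}$.

**Step 2: a weighted quadratic variation.** Let $\psi=1-g+1/N$, which takes values in $[1/N,2]$. Define

$$
W_s=\psi(X_s)+K\psi(X_{s-1}),\qquad \gamma(x)=\mathbb E_x\frac{D_1^2}{W_1},\qquad B_s=\sum_{r=1}^s\Big(\frac{D_r^2}{W_r}+\gamma(X_{r-1})\Big).
$$

As $|D_s|\le\min(1,W_s)$, the increments of $B$ are at most $2$. We claim that $\mathbb E_xB_T\le12$ for all $x$.

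Let $\Phi(w)=w(2-\ln w)$. On $[1/N,2]$ we have $0\le\Phi\le2.7$, $0\le\Phi'\le2\ell$ and $\Phi''(w)=-1/w$. By Taylor's formula,

$$
\frac{(w-\bar w)^2}{2(w+\bar w)}\le\Phi(\bar w)+\Phi'(\bar w)(w-\bar w)-\Phi(w).
$$

Take $\bar w=K\psi(x)$ and $w=\psi(y)$, and average over $y\sim K(x,\cdot)$. The left side becomes $\gamma(x)$, because $\xi_1=1$ with probability $1/2$. Thus $\gamma\le\Phi(K\psi)-K(\Phi\circ\psi)$.

By (3), $Kg\ge g-v$, that is, $K\psi\le\psi+v$. Therefore

$$
\gamma\le(\mathrm{Id}-K)(\Phi\circ\psi)+2\ell v=2(\mathrm{Id}-P)(\Phi\circ\psi)+2\ell v .
$$

Summing along the chain, the first term telescopes, and (5) bounds the second. We get $\sum_{s<T}P^s\gamma(x)\le5.4+1/6\le6$. Since $\mathbb E_xB_T$ is twice this sum, the claim follows. Fact 2 gives $\mathbb P_x(B_T>144\ell)\le N^{-2}$.

**Step 3: stopping.** Call $\theta$ *far* from $x$ if $g(x)\ge1/2$. This implies $x\ne\theta$. If $\theta$ is far from $X_0=x$, let

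$$
\sigma=\min\{s:\ A_s>1\ \text{ or }\ B_s>144\ell\ \text{ or }\ X_s=\theta\},\qquad \Lambda=L_{\sigma\wedge T}.
$$

If $\theta$ is not far from $X_0$, put $\sigma=0$ and $\Lambda=1$. In both cases $\mathbb E_x\Lambda=1$.

For $1\le s\le\sigma$ we have $A_s\le13/12$ by (5), and $2e^{13/12}<6$. So (4) and the bound on the increments of $B$ give

$$
L_s\le6g(X_s),\qquad |L_s-L_{s-1}|\le6|D_s|,\qquad B_s\le146\ell. \tag{6}
$$

For a far start, each of the three causes of stopping contributes at most $6N^{-2}$ to the following expectation:

$$
\mathbb E_x[\Lambda;\ \sigma\le T]\le18N^{-2}. \tag{7}
$$

For the first two causes this follows from the tail bounds of Steps 1 and 2. For the third it follows from $g(\theta)=N^{-2}$.

**Step 4: joint sub-Gaussianity.** We now let $\theta$ range over $\Theta$. For every $y$,

$$
\sum_\theta\big(1-g^\theta(y)\big)\le2\ell\sum_\theta u^\theta(y)\le2\ell\kappa(t). \tag{8}
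$$

Hence $\sum_\theta\psi^\theta\le3\ell\kappa(t)$, and so $\sum_\theta W_s^\theta\le6\ell\kappa(t)$ on every path.

For $a\in\mathbb R^\Theta$, the variables

$$
Z_s=\sum_\theta a_\theta\mathbf 1\{s\le\sigma^\theta\}\big(L_s^\theta-L_{s-1}^\theta\big),\qquad s=1,\dots,T,
$$

are martingale differences with sum $\sum_\theta a_\theta(\Lambda^\theta-1)$. By (6) and the Cauchy–Schwarz inequality with weights $W_s^\theta$,

$$
Z_s^2\le216\,\ell\kappa(t)\sum_\theta a_\theta^2\,\mathbf 1\{s\le\sigma^\theta\}\frac{(D^\theta_s)^2}{W^\theta_s}.
$$

The indicators are $\mathcal F_{s-1}$-measurable. Consequently

$$
\sum_{s\le T}\big(Z_s^2+\mathbb E[Z_s^2\mid\mathcal F_{s-1}]\big)\le216\,\ell\kappa(t)\sum_\theta a_\theta^2B^\theta_{\sigma^\theta\wedge T}\le V\|a\|^2,
$$

where $V=216\cdot146\,\ell^2\kappa(t)$. By Facts 3 and 4, for every start $x$ and every $\mathcal E\in\mathcal F_T$ of positive probability,

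$$
\sum_\theta\big(\mathbb E_x[\Lambda^\theta\mid\mathcal E]-1\big)^2\le4V\ln\frac1{\mathbb P_x(\mathcal E)}. \tag{9}
$$

**Step 5: the transcript.** Take a valid $M$-bit algorithm with horizon $n$ that is informative on $P$. Averaging the sum in (2) over $x\sim\pi$ gives $\mathbb P_\pi(\tau_\theta\le t)\le\alpha t/T$. A union bound over $\lceil T/t\rceil$ windows then gives $\mathbb P_\pi(\tau_\theta\le T)\le2\alpha<1/2$. By Proposition 1, $n>T$.

Put $J=\lceil n/T\rceil\le2n/T$. Extend the path to time $JT$, keeping the memory frozen after time $n$, and cut it into $J$ epochs of $T$ steps. Fix the starting state $x_0$ and, for now, the seed $\omega$. The *transcript*

$$
\Pi=(X_{jT},Y_{jT})_{j=1,\dots,J}
$$

takes at most $(2^MN)^J\le e^{2MJ}$ values and determines $\hat t$.

We have $\Pi=z$ exactly when each epoch, begun at the state and memory content that $z$ prescribes, ends at the next prescribed pair. Call this condition on epoch $j$ the event $\mathcal E_j(z)$, and let $x_j$ be the states recorded in $z$. By the Markov property,

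$$
\mathbb P(\Pi=z)=\prod_j\mathbb P_{x_{j-1}}\big(\mathcal E_j(z)\big).
$$

Moreover, given $\Pi=z$, the epochs are independent, with laws $\mathbb P_{x_{j-1}}(\cdot\mid\mathcal E_j(z))$.

Let $\Lambda_j^\theta$ be the variable of Step 3 computed on epoch $j$, and define

$$
R_j^\theta=\mathbb E[\Lambda^\theta_j\mid\Pi]-1,\qquad \varepsilon_\theta=\mathbb E\sum_j(R_j^\theta)^2 .
$$

Apply (9) to each epoch and add. On $\{\Pi=z\}$ this gives $\sum_{\theta,j}(R_j^\theta)^2\le4V\ln(1/\mathbb P(\Pi=z))$. The entropy of $\Pi$ is at most $2MJ$, so

$$
\sum_\theta\varepsilon_\theta\le8VMJ. \tag{10}
$$

For $i<j$, conditional independence gives $\mathbb E[R_i^\theta R_j^\theta]=\mathbb E[(\Lambda_i^\theta-1)(\Lambda_j^\theta-1)]$. This vanishes, because $\Lambda_j^\theta$ has mean one given the earlier epochs. Hence

$$
\mathbb E\Big|\sum_jR_j^\theta\Big|\le\sqrt{\varepsilon_\theta}. \tag{11}
$$

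**Step 6: change of measure.** Let $\mathcal G_\theta$ be the event that $\hat t<\infty$ and that $\theta$ is far from the starting state of every epoch. This event is determined by $\Pi$. By (8), at most $4\ell\kappa(t)$ states of $\Theta$ fail to be far from any given state. Therefore

$$
\frac1{|\Theta|}\sum_\theta\mathbb P(\mathcal G_\theta)\ge\mathbb P(\hat t<\infty)-\frac{4J\ell\kappa(t)}{|\Theta|}. \tag{12}
$$

Let $\tilde{\mathbb P}_\theta$ be the probability measure with density $\prod_j\Lambda_j^\theta$ with respect to $\mathbb P$. By conditional independence, Fact 5 and (11),

$$
\tilde{\mathbb P}_\theta(\mathcal G_\theta)=\mathbb E\Big[\prod_j(1+R_j^\theta);\ \mathcal G_\theta\Big]\ge\mathbb P(\mathcal G_\theta)-\sqrt{\varepsilon_\theta}-4\varepsilon_\theta .
$$

By (7), the $\tilde{\mathbb P}_\theta$-probability that some epoch has a far start and $\sigma^\theta\le T$ is at most $18J/N^2$. On the rest of $\mathcal G_\theta$, the path avoids $\theta$, and $\prod_j\Lambda_j^\theta$ is exactly the likelihood ratio of $P_\theta$ to $P$. Thus

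$$
\mathbb P^{P_\theta}_{x_0}(\hat t<\infty,\ \tau_\theta>n)\ge\mathbb P(\mathcal G_\theta)-\sqrt{\varepsilon_\theta}-4\varepsilon_\theta-\frac{18J}{N^2}.
$$

Put $\eta=JM\kappa(t)\ell^2/|\Theta|$. Average the last inequality over $\theta$, using (10), (12) and the concavity of the square root. Then average over $\omega$. Proposition 1 bounds the left side by $1/4$, and $\mathbb P(\hat t<\infty)\ge3/4$. We obtain

$$
\tfrac14\ge\tfrac34-C(\eta+\sqrt\eta).
$$

Hence $\eta\ge c$. Since $n\ge JT/2$, the theorem follows. ∎

## C Proof of Theorem 2

The upper bound is Proposition 2, and $n^\star\ge H/2$ by Proposition 1. It remains to prove that $n^\star\ge c\Sigma/(\kappa M\ell^7)$.

Take $t=\lceil4/\alpha\rceil t_m$, so that $\kappa(t)\le C\ell^2\kappa$. For a state $\theta$, let $u(x)=\mathbb P_x(\tau_\theta\le t)$ and $\bar u=\sum_x\pi(x)u(x)$. By Fact 1(i), $\mathbb P_x(\tau_\theta\le2t_m+t)\ge\bar u/4$ for every $x$. Fact 1(ii) then gives $\bar u\le8t/h(\theta)$. Using Fact 1(i) again,

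$$
\frac1t\sum_{s<T}P^su(x)\le\frac{T\bar u+2t_m}{t}\le\frac{8T}{h(\theta)}+\frac\alpha2 .
$$

So $\theta$ is $(t,T)$-transient whenever $t\le T\le\alpha h(\theta)/16$.

Order the hitting times as $h_1\ge\dots\ge h_N$. We have $\sum_{j\le N/2}h_j\ge\Sigma/3$ and $\sum_{j\le N/2}1/j\le2\ell$. Hence some $j\le N/2$ satisfies $jh_j\ge\Sigma/(6\ell)$. Put $T=\lfloor\alpha h_j/16\rfloor$.

If $T\ge t$, apply Theorem 1 to the $j$ states with the largest hitting times:

$$
n^\star\ge c\,\frac{\alpha\,jh_j}{M\kappa\ell^4}\ge c\,\frac{\Sigma}{\kappa M\ell^7}.
$$

If $T<t$, then at least $N/2$ states have $h(x)\le h_j<16t/\alpha$. Each of them is visited within $32t/\alpha$ steps with probability at least $1/2$. Therefore $N/4\le\kappa(\lceil32t/\alpha\rceil)\le C\ell^4\kappa$. This gives $\Sigma/\kappa\le NH/\kappa\le C\ell^4H$, and the claim follows from $n^\star\ge H/2$. ∎

## D Proof of Proposition 3

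Each slot holds a state and a timer, and there are $O(1)$ global counters of $O(\ln n)$ bits each. This fits in $M$ bits. For the analysis, extend the path indefinitely and run the sweeps for every lag, whether or not the algorithm has already returned.

**Mean.** Fix a lag $k$, and let

$$
q(x)=\frac1k\sum_{s=k+1}^{2k}P^s(x,x),\qquad \mu=\sum_xq(x),\qquad w=\min(1,2/\mu).
$$

Since the eigenvalues are nonnegative, $1+\lambda_\star^{2k}\le\mu\le1+N\lambda_\star^k$. Call the treatment of one state $x$ in one sweep a *job*. Its hitting time $\rho$ is a stopping time, and its score has conditional mean $q(x)$ given $\mathcal F_\rho$. Hence $\mathbb E\hat\mu_k=\mu$.

**Variance.** For $j\ge0$, consider the jobs with $\rho\in[jk,(j+1)k)$. Let $U_j$ be $w$ times their total score, and let $\bar U_j$ be $w$ times the sum of their values $q(x)$.

These jobs concern distinct states, because two jobs for the same state have hitting times at least $2k$ apart. Hence $\bar U_j\le w\mu\le2$. Also $U_j\le2$, since each scoring time lies in $((j+1)k,(j+3)k)$ and counts for at most one of these jobs.

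The difference $U_j-\bar U_j$ is $\mathcal F_{(j+3)k}$-measurable and has mean zero given $\mathcal F_{jk}$. Terms with the same value of $j$ modulo $3$ are therefore orthogonal, and

$$
\mathbb E\Big(\sum_j(U_j-\bar U_j)\Big)^2\le3\sum_j\mathbb E(U_j-\bar U_j)^2\le6\sum_j\mathbb E(U_j+\bar U_j)=12Iw\mu\le24I .
$$

The sum on the left equals $Iw(\hat\mu_k-\mu)$. By Chebyshev's inequality, $w|\hat\mu_k-\mu|\ge1/4$ with probability at most $384/I$. By the choice of $I$, with probability at least $7/8$ this happens for no lag. We work on that event.

**Validity.** If $t_r>8k$, then $\lambda_\star^{2k}\ge1-2k/t_r\ge3/4$. So $w\mu\ge7/4$ and $\hat\mu_k\ge w\hat\mu_k>3/2$. The algorithm thus never returns a value below $t_r$.

**Accuracy and path length.** Let $k^\star$ be the least power of two that is at least $t_r\ln(4N)$. By Fact 1(iii), $k^\star\le Ch(x)\ln n$ for every $x$, and in particular $k^\star\le n$. At this lag $\mu\le5/4$ and $w=1$, so $\hat\mu_{k^\star}\le3/2$.

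By Fact 1(ii) and a union bound, with probability at least $7/8$ every job with lag at most $k^\star$ occupies its slot for at most $Ch(x)\ln n$ steps. There are $O((\ln n)^2)$ sweeps. By (1), those with lag at most $k^\star$ end within $C(H+\Sigma/M)(\ln n)^4\le n$ steps. So with probability at least $3/4$, the output is at most $8k^\star\le16t_r\ln(4N)$. ∎

## E Proof of Proposition 4

(i) Bound each probability in (2) by the expected number of visits to $\theta$ in its window. A time $r$ belongs to at most $\min(r+1,t+1)$ windows, so the left side of (2) is at most

$$
\frac At\sum_{r\ge0}\frac{\min(r+1,t+1)}{(r+1)^{3/2}}+\frac{A\,T(t+1)}{tN}\le A\Big(\frac6{\sqrt t}+\frac{2T}N\Big).
$$

Take $t=\lceil(12A/\alpha)^2\rceil$ and $T=\lfloor\alpha N/(4A)\rfloor$. For $N$ large in terms of $A$, we have $t\le T$, and every state is $(t,T)$-transient. Theorem 1 with $\Theta=\Omega$ and $\kappa(t)\le t+1$ gives the claim. The remaining values of $N$ are absorbed in $c_A$.

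(ii) We use the spanning tree argument of [18]. Fix a closed tour that crosses each edge of a spanning tree once in each direction. The algorithm waits for the root, and then for the successive vertices of two such tours. It stores only its position in this list, and it returns $4n$ if it reaches the end. It is valid by Proposition 2(i).

The commute time of the lazy walk across an edge is at most $4E$. The expected time to finish is therefore at most $12EN$. By Markov's inequality, the horizon $n=48EN$ suffices. ∎
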